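# Recognizing the Oscillating States of a Well-Mixed Population of Coordinators and Anticoordinators Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population may never settle when it mixes *coordinators*, who adopt a strategy once it is common, with *anticoordinators*, who adopt it while it is rare. Under asynchronous best responses, its long-run states form minimal positively invariant sets. For well-mixed heterogeneous populations, Ramazi and Roohi found positively invariant sets defined by at most two linear inequalities per type of agent, and in their example these sets are minimal. We show that no description of this size can be exact in general. There are populations with $4N+4$ types and $2^{O(N)}$ agents whose unique minimal positively invariant set is not a Boolean combination of fewer than $2^N-1$ linear inequalities. Our main result is that deciding whether a state lies in a minimal positively invariant set is NP-hard, even if that set is unique and the agents are listed one by one. It is also NP-hard to decide whether a given state can reach an equilibrium, even if there is exactly one.

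## I. Introduction

Markets, fashions and volunteer efforts often keep changing although the preferences of their participants do not. One explanation is the coexistence of *coordinators*, who join once enough others have joined, and *anticoordinators*, who leave once too many have. When an individual's choice depends only on the total number of other participants, one may hope that the resulting oscillations have a simple exact description.

Such individuals are commonly modeled by thresholds [2]. Under asynchronous updates, a network of only one kind equilibrates [3]. For well-mixed populations of both kinds, the equilibria can be found by checking $n+1$ candidate totals, where $n$ is the number of agents [4], and the synchronous dynamics are studied in [5].

The closest work to ours is that of Ramazi and Roohi [1] on the asynchronous dynamics. They construct positively invariant sets by fixing the strategies of some types and imposing two linear inequalities for each remaining anticoordinating type. These sets coincide with the minimal positively invariant sets in their example, and they leave open when this happens. Le, Rajaee and Ramazi [6] approximate the minimal sets of populations that also contain imitators. Aghaeeyan and Ramazi [7] show that, for fixed type proportions and uniformly random activations, fluctuations in the proportion of adopters vanish as the population grows. They describe the exact form of the finite-population fluctuations as open.

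Minimal positively invariant sets are known in algorithmic game theory as *sink equilibria* [8]. Membership in one is PSPACE-hard for graphical games [9] and for anonymous games with a constant number of strategies [10]. The first result uses a designed network, and the second uses dozens of strategies with payoffs that simulate a Turing machine. Neither covers the present model, where an agent has two strategies and compares one total with one threshold. We know of no earlier hardness result for the invariant sets of this model.

We establish three limits on how far the results of [1] can be sharpened. First, membership in a minimal positively invariant set is NP-hard, even when the set is unique (Theorem 1). The agents are listed individually, so unless P = NP, no exact characterization can be evaluated in time polynomial in $n$. Second, without any complexity assumption, an exact description may need exponentially many inequalities in the number of types (Theorem 2). Third, for a given initial state, it is NP-hard to decide whether an equilibrium is reachable, or to approximate the range of the number of adopters (Theorem 3). All three results follow from one construction.

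## II. Model

We use the model of [1]. Each of $n$ agents plays $\mathtt A$ or $\mathtt B$ and has a *temper* $\tau\in[0,n-1]$. One agent is active at each time $t\in\mathbb Z_{\ge0}$. An active coordinator chooses $\mathtt A$ if and only if at least $\tau$ other agents play $\mathtt A$. An active anticoordinator chooses $\mathtt A$ if and only if at most $\tau$ others do.

Agents of the same kind and temper form a *type*. The *state* $\mathbf x\in\mathcal X$ lists the number of $\mathtt A$-players of each type, and $A=A(\mathbf x)$ is their total. The two states with $A=0$ and $A=n$ are the *consensus states*.

A state is *reachable* from $\mathbf x$ if some finite activation sequence leads from $\mathbf x$ to it. A nonempty set is *positively invariant* if it contains every state reachable from its members, and *minimal* if no proper subset is positively invariant. A minimal positively invariant set equals the set of states reachable from any one of its members. If it is a singleton, its state is an *equilibrium*.

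Define the *pivot* of an agent by $\theta=\lceil\tau\rceil$ for a coordinator and $\theta=\lfloor\tau\rfloor+1$ for an anticoordinator. The active agent switches exactly under the following conditions on the current total:

$$
\begin{array}{l|cc}
 & \mathtt B\to\mathtt A & \mathtt A\to\mathtt B\\ \hline
\text{coordinator} & A\ge\theta & A\le\theta\\
\text{anticoordinator} & A<\theta & A>\theta
\end{array}
\tag{1}
$$

We specify populations by their pivots. Every pivot $\theta\in\{1,\dots,n-1\}$ is realized by the temper $\theta-\frac12$, so ties play no role.

The *reverse* $\bar{\mathcal P}$ of a population $\mathcal P$ is obtained by changing the kind of every agent and keeping her pivot. We identify the two state spaces. The following is an instance of the familiar fact that negating payoffs reverses improving moves.

**Lemma 1.** *A state $\mathbf y$ is reachable from $\mathbf x$ in $\mathcal P$ if and only if $\mathbf x$ is reachable from $\mathbf y$ in $\bar{\mathcal P}$.*

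*Proof.* By (1), an anticoordinator can raise the total from $A$ to $A+1$ exactly when $A+1\le\theta$. This is the condition for a coordinator to lower it from $A+1$ to $A$. Likewise, a coordinator can raise it from $A$ to $A+1$ exactly when an anticoordinator can lower it from $A+1$ to $A$. ∎

## III. Example and intuition

**Example 1.** Take five anticoordinators with pivot 10, five with pivot 5 and one with pivot 1. Add two coordinators with pivot 10 and three with pivot 4. Write the state as $(x_1,\dots,x_5)$ in this order. The following trajectory leads from $(0,1,1,0,3)$ to consensus on $\mathtt B$.

| State | $A$ | Next switches |
|---|---|---|
| $(0,1,1,0,3)$ | 5 | the pivot-1 anticoordinator to $\mathtt B$ |
| $(0,1,0,0,3)$ | 4 | the pivot-4 coordinators to $\mathtt B$ |
| $(0,1,0,0,0)$ | 1 | pivot-5, then pivot-10 anticoordinators to $\mathtt A$ |
| $(5,5,0,0,0)$ | 10 | all coordinators to $\mathtt A$ |
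| $(5,5,0,2,3)$ | 15 | pivot-10, then pivot-5 anticoordinators to $\mathtt B$ |
| $(0,0,0,2,3)$ | 5 | pivot-10, then pivot-4 coordinators to $\mathtt B$ |
| $(0,0,0,0,0)$ | 0 | |

If the population instead climbs at once to $(5,1,1,0,3)$, it enters the set $\{x_1\ge3,\ x_2\le1,\ x_5=3\}$. There $A\ge6$, and $x_1=3$ implies $A\le10$. Hence this set is positively invariant, and consensus on $\mathtt B$ is no longer reachable.

No anticoordinator in the example has a pivot strictly between 5 and 10. We call such a stretch a *gap*. Anticoordinators who switch to $\mathtt A$ inside a gap can switch back only when $A$ is above it. A crossing therefore leaves a residue of $\mathtt A$-playing anticoordinators. The residue is at least the length of the gap minus the number of coordinators who switch to $\mathtt A$ during the crossing.

Our construction has $N$ gaps and forces $N$ rounds, each a descent followed by a climb. In each descent, part of a common budget may be spent to move additional coordinators to $\mathtt B$. Gap $j$ is first crossed in round $j$. The supply of coordinators grows from round to round and overtakes the length of that gap after $M$ rounds. The peak residue at gap $j$ thus records the choices made in $M$ consecutive rounds. In this way the population keeps track of many overlapping sums, although every agent observes only $A$.

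## IV. Minimal positively invariant sets

Subsection IV-A introduces an NP-hard problem about overlapping sums. Subsection IV-B encodes it in a population. Subsection IV-C shows that the problem is a reachability question for that population, and hence a membership question for its reverse.

### A. The window problem

A *window system* consists of integers $N\ge M\ge1$, $Z\ge1$, $W\ge0$ and nondecreasing functions

$$
y_k:\{0,\dots,W\}\to\{0,\dots,Z\},\qquad k=1,\dots,N.
$$

Its *windows* are $J_j=\{j,\dots,e_j\}$, $j=1,\dots,N$, where $e_j=\min\{j+M-1,N\}$.

A *request* is a pair $(\delta,w)$ with $\delta\in\{0,\dots,MZ\}^N$ and $w\in\{0,\dots,W\}$. It is *feasible* if there are $u_1,\dots,u_N\in\{0,\dots,W\}$ such that

$$
\sum_{k=1}^N u_k\le w,\qquad \sum_{k\in J_j}y_k(u_k)\ge\delta_j\quad(j=1,\dots,N).
\tag{2}
$$

The next lemma is proved in the Appendix.

**Lemma 2.** *Deciding whether a request is feasible is NP-hard, even if $Z=4$ and all numbers are written in unary.*

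### B. Constructing the population

Fix a window system and put

$$
\kappa=W+1,\quad V=(M+2)N\kappa+1,\quad U=(Z+1)V,\quad K=(N+1)U.
$$

With $\ell_j=|J_j|$, define the gap lengths

$$
g_j=Ke_j+\left\lceil\frac{K\binom M2-K\binom{\ell_j}2+MUj}{\ell_j}\right\rceil .
\tag{3}
$$

Let $L_0=0$ and $L_j=\sum_{k\in J_j}(g_j-Kk)$. Formula (3) is chosen to give the following properties.

**Lemma 3.** *The sequence $g_1,\dots,g_N$ is nondecreasing, and for every $j\in\{1,\dots,N\}$,*

1. $g_j\ge Ke_j+U$;
2. $g_j\le K(e_j+1)$ *if* $e_j<N$;
3. $L_j-L_{j-1}\ge MZV$.

*Proof.* Since $e_j$ is nondecreasing and $\ell_j$ is nonincreasing, both terms of (3) are nondecreasing. The fraction is at least $Uj$. If $e_j<N$, then $\ell_j=M$ and the fraction equals $Uj\le K$. Finally, $L_j=\ell_j(g_j-Ke_j)+K\binom{\ell_j}2$, so

$$
0\le L_j-K\tbinom M2-MUj<M.
$$

The third property follows from $MU-M\ge MZV$. ∎

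Set $p_0=0$, $p_j=g_1+\dots+g_j$, and

$$
Q=K(N+1)+L_N,\quad H=Q+N\kappa,\quad \Lambda=Q+2N\kappa,\quad S=p_N+\Lambda+Q.
$$

Define a function $R$ on $\{-1,0,\dots,N\kappa\}$ by $R(-1)=0$, $R(N\kappa)=Q$, and

$$
R\big((k-1)\kappa+u\big)=Kk+Vy_k(u)\qquad(1\le k\le N,\ 0\le u\le W).
$$

Since $K>ZV$, this function is nondecreasing. It satisfies

$$
R(k\kappa-1)\le Kk+ZV\qquad(0\le k\le N).
\tag{4}
$$

Choose any integer $m\ge(N+2)S$. We measure totals and pivots from the level $m+H$, and call $h=A-m-H$ the *height*. The population $\mathcal P$ consists of the following groups, where some groups $\mathcal T_s$ may be empty.

| Group | Kind | Size | Height of pivot |
|---|---|---|---|
| *station* $\mathcal D_j$, $0\le j\le N$ | anticoordinators | $S$ | $p_j$ |
| *keys* $\mathcal C_j$, $1\le j\le N$ | coordinators | $\kappa$ | $p_j$ |
| *tokens* $\mathcal T_s$, $0\le s\le N\kappa$ | coordinators | $R(s)-R(s-1)$ | $-s-R(s-1)$ |
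| *fuel* $\mathcal F$ | anticoordinators | $m-(N+1)S$ | $-H$ |
| *gate* $\mathcal G$ | coordinators | $m-H$ | $-H$ |

There are $m$ agents of each kind, so $n=2m$. Height $-H$ corresponds to $A=m$. Because $S\ge H+p_N$, all actual pivots lie in $[m,m+S]$, and both $\mathcal F$ and $\mathcal G$ have at least $S$ members.

We describe states through the following counts:

- $\Phi_j$ is the number of $\mathtt A$-players in $\mathcal D_j\cup\dots\cup\mathcal D_N$, with $\Phi_{N+1}=0$;
- $f$ is the number of $\mathtt A$-players in $\mathcal F$;
- $\alpha$ is the number of $\mathtt A$-playing keys;
- $\beta$ is the number of $\mathtt B$-playing tokens.

Whenever all of $\mathcal G$ plays $\mathtt A$,

$$
h=\Phi_0+f+\alpha-\beta-\Lambda .
\tag{5}
$$

For a request $(\delta,w)$, let $\mathbf x^{\delta,w}$ be the state in which all of $\mathcal G$ plays $\mathtt A$, $\alpha=\beta=0$, $f=w$, and the counts $\Phi_j$ take the values

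$$
\Phi_0^0=\Lambda-w,\qquad \Phi_j^0=Q-L_j+V\delta_j\quad(1\le j\le N).
\tag{6}
$$

Lemma 3 gives

$$
S\ge\Phi_0^0\ge Q\ge\Phi_1^0\ge\dots\ge\Phi_N^0>0,
$$

so this state exists. Its height is $0$, and it depends affinely on $(\delta,w)$. The population itself does not depend on the request.

### C. Proving hardness

**Theorem 1.** *Given a well-mixed population, listed agent by agent, and a state, it is NP-hard to decide whether the state belongs to a minimal positively invariant set. This remains true for populations that have exactly one such set, and where that set contains both consensus states.*

The main step is to show that height $-H$ is reachable from $\mathbf x^{\delta,w}$ in $\mathcal P$ exactly when $(\delta,w)$ is feasible. We first construct an activation sequence.

**Lemma 4.** *If $(\delta,w)$ is feasible, then height $-H$ is reachable from $\mathbf x^{\delta,w}$ in $\mathcal P$.*

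*Proof.* Let $u_1,\dots,u_N$ satisfy (2), and put

$$
u_{N+1}=0,\qquad s_k=(k-1)\kappa+u_k,\qquad B_k=R(s_k).
$$

We proceed in rounds $k=1,\dots,N+1$, never activating $\mathcal G$. Round $k$ starts with $h=\beta=0$ and $f=w-\sum_{i<k}u_i$, and the $\mathtt A$-playing keys are those of $\mathcal C_1,\dots,\mathcal C_{k-1}$.

*Step 1.* Switch these keys and then $u_k$ members of $\mathcal F$ to $\mathtt B$. This is allowed by (1) and leads to height $-s_k>-H$. Next switch $\mathcal T_0,\dots,\mathcal T_{s_k}$ to $\mathtt B$ in this order. When the turn of $\mathcal T_s$ comes, the height is $-s_k-R(s-1)$, which does not exceed its pivot. For $k=N+1$, this step ends at height $-N\kappa-Q=-H$, and we stop.

*Step 2.* For $j=0,\dots,k$, switch members of $\mathcal D_j$ to $\mathtt A$ until the height is $p_j$. Before each switch, (5) gives $\Phi_0<p_N+\Lambda+Q=S$, so a $\mathtt B$-playing member is available.

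*Step 3.* Switch the keys of $\mathcal C_1,\dots,\mathcal C_k$ and the $B_k$ tokens to $\mathtt A$. Their pivots have height at most $p_k$.

*Step 4.* For $j=k,\dots,0$, switch members of $\mathcal D_j$ to $\mathtt B$ until the height is $p_j$ or no member plays $\mathtt A$.

It remains to show that Step 4 ends at height $0$, so that the next round can start.

Let $\Phi_j^k$ be the value of $\Phi_j$ after round $k$. Suppose Step 4 is treating $\mathcal D_j$ with $j\ge1$. Comparing with the moment at which Step 2 began to treat $\mathcal D_j$ gives

$$
h=p_{j-1}+\Phi_j-\Phi_j^{k-1}+B_k+k\kappa .
$$

Consequently,

$$
\Phi_j^k=\max\big\{\Phi_{j+1}^k,\ \Phi_j^{k-1}+g_j-B_k-k\kappa\big\}\qquad(1\le j\le k),
\tag{7}
$$

while $\Phi_j^k=\Phi_j^0$ for $j>k$.

Define $\phi_i^k=\Phi_i^0+\sum_{l=i}^k(g_i-B_l)$, where the sum is empty if $k<i$. We claim that

$$
\Phi_j^k\le\max_{j\le i\le N}\phi_i^k\qquad(1\le j\le N).
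\tag{8}
$$

This is immediate for $j>k$. For $j\le k$, use induction on $k$ and, for fixed $k$, downward induction on $j$.

The first entry of (7) obeys the bound by the downward induction. When $j=N$, that entry is $0\le\phi_N^N$. For the second entry, the induction on $k$ provides $i\ge j$ with $\Phi_j^{k-1}\le\phi_i^{k-1}$. We may take $i\le k$, because $\phi_i^{k-1}=\Phi_i^0\le\Phi_k^0=\phi_k^{k-1}$ for $i\ge k$. As $g_j\le g_i$, the second entry is at most $\phi_i^{k-1}+g_i-B_k=\phi_i^k$. This proves (8).

By Lemma 3, $g_i-B_l$ is positive for $l\in J_i$ and nonpositive for $e_i<l\le N$. Hence

$$
\phi_i^k\le\Phi_i^0+\sum_{l\in J_i}(g_i-B_l)
=Q+V\Big(\delta_i-\sum_{l\in J_i}y_l(u_l)\Big)\le Q .
$$

Thus $\Phi_1^k\le Q$. If Step 4 ended above height $0$, no member of $\mathcal D_0$ would play $\mathtt A$. Then (5) would give $h\le Q+W+N\kappa-\Lambda<0$, a contradiction. ∎

The converse must account for every activation sequence. In Lemmas 5 and 6, fix a trajectory of $\mathcal P$ that starts at $\mathbf x^{\delta,w}$ and first reaches height $-H$ at time $T$. Up to that time, no member of $\mathcal G$ switches and no member of $\mathcal F$ switches to $\mathtt A$. So (5) holds on $[0,T]$, and $f$ is nonincreasing there.

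Let $\rho(t)$ be the largest $s$ such that $\mathcal T_s$ has contained a $\mathtt B$-player by time $t$, with $\rho(t)=-1$ if there is none. Then $\beta(t)\le R(\rho(t))$. Call $t<T$ a *record time* if $\rho(t+1)>\rho(t)$. At such a time, with $s=\rho(t+1)$, we have $h(t)\le-s-R(s-1)$ and $\beta(t)\le R(s-1)$. Therefore

$$
h(t)+\beta(t)\le-\rho(t+1)\le0 .
\tag{9}
$$

**Lemma 5.** *Let $t$ be a record time, and let $t'\le t$ be the last time with $h(t')=0$. Then*

$$
\rho(t+1)\le\alpha(t')+f(t')-f(t).
\tag{10}
$$

*Moreover, $\rho(T)=N\kappa$, and height $p_N$ is reached before time $T$.*

*Proof.* Consider first any $t\le T$ with $h(t)\le0$, and define $t'$ in the same way. Since $h\le0$ on $[t',t]$, the count $\Phi_0$ does not decrease there. By (5),

$$
h(t)+\beta(t)\ge-\alpha(t')-\big(f(t')-f(t)\big).
\tag{11}
$$

Together with (9), this gives (10).

At $t=T$, inequality (11) yields

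$$
\beta(T)\ge H-N\kappa-W=Q-W>KN+ZV.
$$

Hence $\rho(T)=N\kappa$ by (4). Applying (10) to the last record time, we find a time at which $\alpha\ge N\kappa-W>(N-1)\kappa$. Some key of $\mathcal C_N$ has then switched to $\mathtt A$, which requires height at least $p_N$. ∎

For $0\le k\le N$, let $t_k$ be the first time at height $p_k$, and let $t_{N+1}=T$. From now on, write $s_k=\rho(t_k)$, so that $s_0=-1$ and $s_{N+1}=N\kappa$. For $1\le k\le N$, at most $(k-1)\kappa$ keys play $\mathtt A$ up to time $t_k$. Thus (10) and (4) give

$$
s_k\le k\kappa-1,\qquad R(s_k)\le Kk+ZV\qquad(0\le k\le N).
\tag{12}
$$

The next lemma bounds the residue at gap $j$.

**Lemma 6.** *Let $1\le j\le N$. If $s_j<s_{j+1}<\dots<s_{N+1}$, then*

$$
\sum_{k\in J_j}\big(R(s_k)-Kk\big)>V(\delta_j-1).
\tag{13}
$$

*Proof.* Write $e=e_j$. By assumption, $[t_k,t_{k+1})$ contains a record time for each $k\in\{j,\dots,N\}$. Let $\sigma$ be the first record time after $t_e$. Then $\rho(\sigma)=s_e$ and $h(\sigma)\le0$. By (5) and (9),

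$$
\Phi_j(\sigma)\le\Phi_0(\sigma)\le\Lambda .
\tag{14}
$$

Consider each maximal interval of times in $[0,\sigma]$ on which $h>p_{j-1}$ and during which $h$ reaches $p_j$. Let $t'$ be the time just before the interval, and let $t''$ be its last time with $h\ge p_j$. The height changes by at most one per step and is nonpositive at times $0$ and $\sigma$. So $h(t')=p_{j-1}$ and $h(t'')=p_j$. Call $[t',t'']$ a *crossing*.

The crossings are disjoint. A decrease of $\Phi_j$ requires $h>p_j$, so up to time $\sigma$ it can occur only within a crossing.

During a crossing, $h\ge p_{j-1}$, so neither $\Phi_0-\Phi_j$ nor $f$ increases. The quantity $\alpha-\beta$ increases by at most $N\kappa+\beta(t')$. Since the height increases by $g_j$, identity (5) gives

$$
\Phi_j(t'')-\Phi_j(t')\ge g_j-N\kappa-R(\rho(t')).
\tag{15}
$$

As $\rho(t')\le s_e$, Lemma 3 and (12) show that the right side is at least $U-ZV-N\kappa>0$. Thus every crossing increases $\Phi_j$.

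The times $t_j,\dots,t_e$ lie in distinct crossings, because consecutive ones are separated by a record time, where $h\le0$. In the crossing that contains $t_k$, we have $\rho(t')\le s_k$. Summing (15) over these crossings and using (6) and (14),

$$
\Lambda\ge\Phi_j^0+\sum_{k\in J_j}\big(g_j-N\kappa-R(s_k)\big)
\ge Q+V\delta_j-MN\kappa-\sum_{k\in J_j}\big(R(s_k)-Kk\big).
$$

Since $\Lambda-Q+MN\kappa=(M+2)N\kappa<V$, this proves (13). ∎

We now show that no round can be skipped, and read off a solution of (2).

**Lemma 7.** *If height $-H$ is reachable from $\mathbf x^{\delta,w}$ in $\mathcal P$, then $(\delta,w)$ is feasible.*

*Proof.* Use the preceding notation for a trajectory that reaches height $-H$. By (12), $s_N<s_{N+1}$.

Suppose that $s_j<\dots<s_{N+1}$ for some $j\ge1$. Each of the at most $M$ summands in (13) is at most $ZV$, so

$$
R(s_j)-Kj>-V-(M-1)ZV\ge-MZV .
$$

Since $K\ge(M+1)ZV$, it follows from (4) that

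$$
R(s_j)>K(j-1)+ZV\ge R\big((j-1)\kappa-1\big).
$$

Hence $s_j\ge(j-1)\kappa$, and (12) gives $s_j>s_{j-1}$. By downward induction, these conclusions and (13) hold for every $j\in\{1,\dots,N\}$.

Put $u_k=s_k-(k-1)\kappa\in\{0,\dots,W\}$. Then $R(s_k)-Kk=Vy_k(u_k)$. By (13) and integrality, $\sum_{k\in J_j}y_k(u_k)\ge\delta_j$ for every $j$.

Finally, the record time $t$ at which $\rho$ rises to $s_k$ lies in $[t_{k-1},t_k)$. Since $h(t_{k-1})\ge0$, the time $t'$ of Lemma 5 satisfies $t'\ge t_{k-1}$. Also $\alpha(t')\le(k-1)\kappa$. So (10) gives $u_k\le f(t_{k-1})-f(t_k)$, and summing yields $\sum_k u_k\le w$. ∎

It remains to pass from reachability to membership. Let $\mathbf a$ be the state in which exactly the anticoordinators of $\mathcal P$ play $\mathtt A$. Let $\mathbf c$ be the state in which exactly the coordinators of $\mathcal P$ do. Both have $A=m$.

**Lemma 8.** *In $\mathcal P$, from every state with $A\le m$, some trajectory visits $\mathbf a$, consensus on $\mathtt A$, $\mathbf c$, and consensus on $\mathtt B$, in this order. The same holds in $\bar{\mathcal P}$ with $\mathbf a$ and $\mathbf c$ interchanged.*

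*Proof.* In either population, all pivots lie in $[m,m+S]$. Each kind has $m$ agents, at least $S$ of whom have pivot $m$. The following switches are therefore allowed by (1).

1. Switch all coordinators to $\mathtt B$, and then all anticoordinators to $\mathtt A$.
2. Switch the coordinators of pivot $m$ to $\mathtt A$. Now $A\ge m+S$, so the other coordinators can follow.
3. Switch the anticoordinators with pivot above $m$ to $\mathtt B$. Before each switch, $A>m+S$. Then switch those with pivot $m$.
4. Switch all coordinators to $\mathtt B$. ∎

**Proposition 1.** *The population $\bar{\mathcal P}$ has exactly one minimal positively invariant set $\mathcal O$. This set contains both consensus states, and for every request,*

$$
\mathbf x^{\delta,w}\in\mathcal O\iff(\delta,w)\text{ is feasible}.
$$

*Proof.* We first show that in $\bar{\mathcal P}$, whenever $A>m$, some agent can switch to $\mathtt B$. Suppose that none can. If $h>p_N$, then every anticoordinator plays $\mathtt B$, so $A\le m$. If $-H<h\le p_N$, then the members of $\mathcal G$, now anticoordinators, and those of $\mathcal D_N$, now coordinators, all play $\mathtt B$. So $A\le2m-(m-H)-S\le m$. Both cases contradict $A>m$.

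Every state of $\bar{\mathcal P}$ can thus reach a state with $A\le m$. By Lemma 8, it can reach $\mathbf a$ and both consensus states. Hence every positively invariant set contains the set $\mathcal O$ of states reachable from $\mathbf a$. So $\mathcal O$ is the unique minimal one, and it contains both consensus states.

By Lemma 1, $\mathbf x^{\delta,w}\in\mathcal O$ if and only if $\mathbf a$ is reachable from $\mathbf x^{\delta,w}$ in $\mathcal P$. By Lemma 8, this holds if and only if height $-H$ is reachable from it in $\mathcal P$. Lemmas 4 and 7 complete the proof. ∎

*Proof of Theorem 1.* Take $m=(N+2)S$. All group sizes and pivots are bounded by a polynomial in $N$, $M$, $W$ and $Z$. For the instances of Lemma 2, the population $\bar{\mathcal P}$ and the state $\mathbf x^{\delta,w}$ can therefore be listed agent by agent in polynomial time. Proposition 1 gives the reduction. ∎

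If the active agent is drawn independently and uniformly at each time, then $\mathcal O$ is the support of the unique stationary distribution of $\bar{\mathcal P}$. So it is also NP-hard to decide whether a given state has positive long-run probability.

## V. The number of inequalities

Theorem 1 excludes efficient descriptions provided that P ≠ NP. For descriptions by inequalities in the state variables, as in [1], no such assumption is needed. The bound holds even if nonlinear inequalities and arbitrary unions and intersections are allowed.

**Theorem 2.** *For every $N\ge1$, there is a well-mixed population with $4N+4$ types and $2^{O(N)}$ agents that has a unique minimal positively invariant set $\mathcal O$ with the following properties.*

1. *There are equally spaced collinear states $\mathbf x^0,\dots,\mathbf x^W$, where $W=2^{N+1}-2$, such that $\mathbf x^w\in\mathcal O$ if and only if $w$ is even.*
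2. *If $\mathcal O$ is the set of states satisfying a Boolean combination of polynomial inequalities in the state variables, then the degrees of these inequalities sum to at least $2^N-1$.*

*Proof.* Take $M=N$ and $Z=W=2^{N+1}-2$. Let $y_k(u)=2^k$ for $u\ge2^k$ and $y_k(u)=0$ otherwise. Consider $\bar{\mathcal P}$ with $m=(N+2)S=2^{O(N)}$. The function $R$ increases at exactly $2N+1$ arguments, so the number of types is

$$
(N+1)+N+(2N+1)+2=4N+4.
$$

Let $\mathbf x^w$ be the state of the request $\big((w,0,\dots,0),w\big)$. It is a nonconstant affine function of $w$. Since $J_1=\{1,\dots,N\}$ and $y_k(u)\le u$, every solution of (2) satisfies

$$
w\le\sum_k y_k(u_k)\le\sum_k u_k\le w,
$$

so $w$ is even. Conversely, an even $w\le W$ is the sum of a subset of $\{2,4,\dots,2^N\}$, which gives a solution. Proposition 1 proves the first property.

For the second, restrict a polynomial of degree $d$ to the line through these states. Either it vanishes identically or it has at most $d$ roots. In the latter case, its inequality can change truth value between $w$ and $w+1$ only if $[w,w+1]$ contains a root. Each root lies in at most two such intervals, so there are at most $2d$ changes. Membership in $\mathcal O$ changes $W$ times, so the degrees sum to at least $W/2=2^N-1$. ∎

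Parity is only one possible pattern. Replacing $2,4,\dots,2^N$ by arbitrary positive integers, with $Z=W$ equal to their sum, makes $\{w:\mathbf x^w\in\mathcal O\}$ the set of their subset sums.

## VI. Equilibration and the range of the number of $\mathtt A$-players

The existence of an equilibrium can be checked efficiently [4]. Moreover, [1, Corollary 1] bounds $A$ along trajectories that start in the invariant sets constructed there. We show that the corresponding questions for a prescribed initial state are hard.

**Theorem 3.** *Given a well-mixed population of $n$ agents, listed agent by agent, and an initial state, the following problems are NP-hard.*

1. *Decide whether an equilibrium is reachable, even if the population has exactly one.*
2. *For any fixed $\varepsilon\in(0,1)$, distinguish the case where some trajectory visits both consensus states from the case where at most $n^\varepsilon$ agents can ever switch.*

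*Proof.* Both reductions start from an instance of Lemma 2.

For the first, take $m=(N+2)S$ and delete from $\mathcal P$ one member of $\mathcal F$ who initially plays $\mathtt B$, keeping all pivots. Such a member exists because $S>W$. She could not switch before height $-H$ is reached, so Lemmas 4 and 7 remain valid.

The state $\mathbf x^*$ in which exactly the anticoordinators play $\mathtt A$ now has $A=m-1$, which is below every pivot. It is therefore an equilibrium, and it is the only one with $h<-H$. No other height admits an equilibrium:

- At heights $-H$ and $p_N$, the total equals the pivot of some coordinator, who switches whichever strategy she plays.
- If $-H<h<p_N$, all of $\mathcal G$ and $\mathcal D_N$ would have to play $\mathtt A$. Then (5) gives $h\ge S-Q-\Lambda=p_N$.
- If $h>p_N$, all anticoordinators would have to play $\mathtt B$. Then $A\le m$, that is, $h\le-H$.

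A trajectory from $\mathbf x^{\delta,w}$ to $\mathbf x^*$ passes through height $-H$. Conversely, from that height we reach $\mathbf x^*$ by switching all coordinators to $\mathtt B$ and then all anticoordinators to $\mathtt A$. So $\mathbf x^*$ is reachable exactly when the request is feasible.

For the second problem, use $\mathcal P$ with $m=\big((N+2)S\big)^{\lceil1/\varepsilon\rceil}$, which is still polynomially bounded. If the request is feasible, Lemmas 4 and 8 give a trajectory from $\mathbf x^{\delta,w}$ through both consensus states. Otherwise, by Lemma 7, the height always exceeds $-H$. Then only the members of the stations, the keys, the tokens and the $w$ initial $\mathtt A$-players of $\mathcal F$ can switch. Their number is at most

$$
(N+1)S+H+W\le(N+2)S\le n^\varepsilon. \qquad ∎
$$

In the two cases of the second problem, the reachable values of $A$ form an interval of length $n$ and of length at most $n^\varepsilon$, respectively. So unless P = NP, no polynomial-time algorithm approximates this length within a factor smaller than $n^{1-\varepsilon}$.

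## VII. Conclusion

The compact invariant sets of [1] cannot be refined into an exact description of similar size for all well-mixed populations. Such a description may need exponentially many inequalities in the number of types, and testing membership is NP-hard even when the agents are listed individually. The difficulty arises with two strategies and without a network, because gaps between the tempers store information about earlier swings.

These are worst-case results, and the constructions use an unbounded number of types. We have not determined the exact complexity class. Membership and reachability lie in PSPACE by Savitch's theorem [11], but we do not know whether they lie in NP. For reachability, it would suffice to show that every reachable state can be reached in a number of switches polynomial in $n$.

## Appendix

We use two published results.

- Deciding whether a planar graph is 3-colorable is NP-complete [12].
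- Every planar graph has a *visibility representation*, computable in polynomial time on an integer grid of polynomial size [13], [14]. After a rotation, its vertices are pairwise disjoint vertical segments. Each edge is a horizontal segment that ends on the segments of its two vertices, meets no other vertex segment, and overlaps no other edge.

*Proof of Lemma 2.* Take a visibility representation of a planar graph on a grid with $M$ columns and at least two rows. Number the grid points $0,\dots,N$ row by row, from left to right. Then $N\ge M$, and the numbers of vertically adjacent points differ by $M$. Let $E$ be the set of indices $j$ such that the points $j-1$ and $j-1+M$ lie on the same vertex segment. For $j\in E$, the window $J_j$ has $M$ elements.

Define sets $\mathcal Z_1,\dots,\mathcal Z_N$ as follows. For an edge segment with points $k_0,\dots,k_1$, put

$$
\mathcal Z_{k_0+1}=\{0,1,3,4\},\qquad \mathcal Z_k=\{2\}\quad(k_0+1<k\le k_1).
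$$

All remaining sets are $\{0,\dots,4\}$. We claim that the graph is 3-colorable if and only if the system

$$
z_k\in\mathcal Z_k\quad(1\le k\le N),\qquad \sum_{k\in J_j}z_k=2M\quad(j\in E)
\tag{16}
$$

has a solution.

Given a proper coloring with colors $0,1,2$, assign a value $\chi_k$ to each grid point. A point on a vertex segment receives the color of that vertex. An interior point of an edge segment receives the color of its right end. All other points receive $0$. Then $z_k=\chi_k-\chi_{k-1}+2$ solves (16).

Conversely, given a solution, put $\chi_k=\sum_{i=1}^k(z_i-2)$. This value is constant on each vertex segment, and it differs by $\pm1$ or $\pm2$ between the ends of each edge. Reducing it modulo 3 gives a proper coloring. This proves the claim.

We now express (16) as a request. Let $\mu_k$ be the number of $j\in E$ with $k\in J_j$, and let $\underline z_k=\min\mathcal Z_k$. Set

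$$
Z=4,\qquad W=w=2M|E|-\sum_k\mu_k\underline z_k,\qquad
y_k(u)=\max\{z\in\mathcal Z_k:\mu_k(z-\underline z_k)\le u\}.
$$

Here $w\ge0$, because $\underline z_k\le2$ and $\sum_k\mu_k=M|E|$. Let $\delta_j=2M$ for $j\in E$ and $\delta_j=0$ otherwise. All these numbers are polynomially bounded.

If $z$ solves (16), the numbers $u_k=\mu_k(z_k-\underline z_k)$ sum to $w$ and satisfy $y_k(u_k)\ge z_k$. So the request is feasible.

If $u$ solves (2), then $z_k=y_k(u_k)$ belongs to $\mathcal Z_k$, and

$$
\sum_{j\in E}\sum_{k\in J_j}z_k=\sum_k\mu_kz_k\le w+\sum_k\mu_k\underline z_k=2M|E|.
$$

Each inner sum is at least $2M$, so each equals $2M$. Hence $z$ solves (16). ∎
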